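\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\lmo}{\mathrm{lmo}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A Short Convergence Proof for\\ Adaptive Conditional Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Gradient methods cap their step-size at one, and this cap is what
makes their analysis longer than that of steepest descent. We observe that a
look at the first iteration is enough to deal with it: one of the first two
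Frank-Wolfe gaps is always bounded by the curvature term, even without
convexity. This gives a short, self-contained proof of the five convergence
rates of Khademi and Silveti-Falls for Adaptive Conditional Gradient Descent, in
which constrained and unconstrained problems are treated together. The
constrained rates also become stronger, since the size of the gradient drops out
of their constant.
\end{abstract}

\section{Introduction}

\subsection{Problem Context}

A linear minimization oracle (LMO) provides search directions for both the
Conditional Gradient method \cite{FW,LP} and Normalized Steepest Descent. The
Adaptive Conditional Gradient Descent algorithm (ACGD) of Khademi and
Silveti-Falls \cite{KS} runs the two methods with a common step-size rule. It
applies to
\begin{equation}\tag{P}\label{P}
  f^\star:=\inf_{x\in\X}f(x)>-\infty,
\end{equation}
where $\X$ is either $\R^n$ or a compact convex set, and $f\colon\R^n\to\R$ is
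continuously differentiable with
\begin{equation}\label{eq:smooth}
  \|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|\qquad\text{for all }x,y\in\X .
\end{equation}
The norm $\|\cdot\|$ is arbitrary, and the algorithm does not know $L>0$.

The main result of \cite{KS} consists of five rates, stated as Theorems~1--5
there: a non-convex and a quasar-convex rate for each type of $\X$, and a linear
rate for strongly convex unconstrained problems. Most of the work goes into the
two constrained rates. We prove all five.

\subsection{Related Work}

The step-size of ACGD combines the backtracking of Pedregosa et al.\ \cite{PNAJ}
with the gradient-difference estimate of Malitsky and Mishchenko \cite{MM}. The
decrease guaranteed by such a step is quadratic in the gap when the gap is
small, but only linear when the gap is large and the step is capped. Earlier
proofs account for the linear regime in three ways.

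The first is to carry both regimes to the end. Lacoste-Julien \cite{LJ} does
this for non-convex objectives. He obtains one bound when the smallest gap is
below the curvature constant and another when it is above, and then merges them.
The non-convex Frank-Wolfe bound of \cite{PNAJ} has the same merged form.

The second is to enlarge the constant until it dominates every gap, using a
bound on the gradient over the feasible set. D\'iaz Mill\'an, Ferreira and Ugon
\cite[Section~5.1]{DFU} do this for Armijo steps on star-convex functions, and
finish with a lemma on quadratic recurrences. Each constrained proof in
\cite{KS} treats capped and uncapped steps separately and reconciles the two
estimates through such a constant.

The third, for convex functions and their relatives, is to introduce an
auxiliary sequence of step-sizes or weights. One then argues by induction, as in
\cite{Jaggi}, \cite[Section~5.2]{DFU} and \cite[Theorem~B.3]{NKS}, or builds
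lower estimates of $f^\star$, as Mart\'inez-Rubio \cite[Theorem~9]{MR} does for
quasar-convex functions.

\paragraph{Contributions}
Our proof uses none of these three devices. They are replaced by
Lemma~\ref{lem:first}, which concerns only the first iteration and is proved by
one chain of inequalities. After it, each sublinear rate is a single telescoping
sum, the same one with or without constraints.

The other ingredients are known. Lemma~\ref{lem:descent} is standard
\cite{PNAJ}, \cite[Proposition~5.3]{DFU}, and the summations are the classical
ones for gradient descent \cite{Polyak}, also used in \cite{KS}. For convex $f$
it is well known that a unit step brings the functional-value gap down to
$LD^2/2$, where $D$ is the diameter of $\X$; see, e.g., \cite{BRZ,FG}.
Lemma~\ref{lem:first} is an analogue for the Frank-Wolfe gap that needs no
convexity. To our knowledge, it has not been used before to remove the linear
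regime.

Two of the unconstrained statements in \cite{KS} must be read as their proofs
there intend. Theorem~2 omits a norm-equivalence factor that its proof contains,
and Theorem~3 needs the usual definition of strong convexity with respect to a
norm. We prove them in this form. The Appendix shows that the literal readings
are false.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the two settings. Section~\ref{sec:analysis}
states the algorithm, proves the rates, and matches them with those of
\cite{KS}. Section~\ref{sec:conclusion} concludes.

\subsection*{Notation and Conventions}
We write $\N=\{0,1,\dots\}$ and $\N^*=\{1,2,\dots\}$. The duals of the norms
$\|\cdot\|$ and $\|\cdot\|_{\lmo}$ are $\|\cdot\|_*$ and $\|\cdot\|_{\lmo*}$.
For $\eta\in\,]0,1]$, the function $f$ is \emph{$\eta$-quasar-convex} if
\eqref{P} has a minimizer $x^\star$ such that
\begin{equation}\label{eq:quasar}
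  \eta\,(f(x)-f^\star)\le\langle\nabla f(x),x-x^\star\rangle
  \qquad\text{for all }x\in\X .
\end{equation}
For $\mu>0$, it is \emph{$\mu$-strongly convex} with respect to
$\|\cdot\|_{\lmo}$ if
\begin{equation}\label{eq:strong}
  f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\mu}{2}\|y-x\|_{\lmo}^2
  \qquad\text{for all }x,y\in\R^n .
\end{equation}

\section{Preliminaries}\label{sec:prelim}

Let $\C\subset\R^n$ be compact and convex with more than one point (for a single
feasible point there is nothing to prove). At an iterate $x^k\in\X$, the LMO
returns any
\[
  v^k\in\argmin_{v\in\C}\,\langle\nabla f(x^k),v\rangle .
\]
As in \cite[Section~2]{KS}, the direction $d^k$ and the cap $t_{\max}$ depend on
the setting.

\paragraph{Conditional Gradient}
Here $\X=\C$, $d^k=v^k-x^k$ and $t_{\max}=1$. With
$D:=\max_{x,y\in\C}\|x-y\|$, we have $\|d^k\|\le D$.

\paragraph{Normalized Steepest Descent}
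Here $\X=\R^n$, the set $\C$ is the closed unit ball of a norm
$\|\cdot\|_{\lmo}$, $d^k=v^k$ and $t_{\max}=+\infty$. With $\zeta>0$ such that
$\|\cdot\|\le\zeta\|\cdot\|_{\lmo}$, we have $\|d^k\|\le\zeta$.

\medskip
In both settings $x^k+td^k\in\X$ for every real $t$ with $0\le t\le t_{\max}$.
Progress is measured by the non-negative quantities
\[
  h_k:=f(x^k)-f^\star,\qquad
  g_k:=-\langle\nabla f(x^k),d^k\rangle=
  \begin{cases}
    \max_{v\in\C}\langle\nabla f(x^k),x^k-v\rangle, & \X=\C,\\
    \|\nabla f(x^k)\|_{\lmo*}, & \X=\R^n.
  \end{cases}
\]
The gap $g_k$ is denoted $\mathrm{Gap}(x^k)$ in \cite{KS}.

\section{Algorithm and Convergence Analysis}\label{sec:analysis}

\subsection{Algorithm}

\noindent\textbf{Algorithm ACGD} \cite{KS}.
Fix $\gamma\in\,]0,1]$, $\delta>0$, $\beta>1$ and distinct points
$x^{-1},x^0\in\X$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $v^k$, $d^k$ and $g_k$. If $g_k=0$, stop; by convention, all later
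iterates equal $x^k$.
\item Start from the trial value
\[
  L_k=\gamma\left(\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|_*}{\|x^k-x^{k-1}\|}
  +\delta\right).
\]
\item Set
\begin{equation}\label{eq:step}
  t_k=\min\left\{\frac{g_k}{L_k\|d^k\|^2},\,t_{\max}\right\}
\end{equation}
and test whether
\begin{equation}\label{eq:test}
  f(x^k+t_kd^k)\le f(x^k)-t_kg_k+\tfrac12L_kt_k^2\|d^k\|^2 .
\end{equation}
If the test fails, multiply $L_k$ by $\beta$ and repeat this step.
\item Set $x^{k+1}=x^k+t_kd^k$.
\end{enumerate}
No denominator vanishes, because $g_k>0$ implies $d^k\ne0$ and $x^{k+1}\ne x^k$.
All rates will be expressed through the constant
\[
  K:=\begin{cases}
    \beta(L+\delta)D^2, & \X=\C,\\
    \beta(L+\delta)\zeta^2, & \X=\R^n.
  \end{cases}
\]

\subsection{Convergence Rates}\label{sec:rates}

Throughout, $\{x^k\}$ is generated by ACGD in either setting. We first recall
the usual descent estimate, with its proof.

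\begin{lemma}\label{lem:descent}
The backtracking terminates and, for all $k\in\N$,
\begin{equation}\label{eq:descent}
  2K(h_k-h_{k+1})\ \ge\ g_k\min\{g_k,\,Kt_{\max}\}.
\end{equation}
In particular, $\{h_k\}$ is non-increasing.
\end{lemma}

\begin{proof}
We may assume $g_k>0$. By \eqref{eq:smooth}, every trial step $t$ satisfies
\[
  f(x^k+td^k)-f(x^k)+tg_k
  =\int_0^t\langle\nabla f(x^k+sd^k)-\nabla f(x^k),d^k\rangle\,ds
  \le\tfrac12Lt^2\|d^k\|^2,
\]
so only trial values $L_k<L$ can be rejected. The first trial value lies in
$]0,L+\delta]$. Hence the loop ends with $L_k\le\beta(L+\delta)$, so that
$L_k\|d^k\|^2\le K$ and
\begin{equation}\label{eq:lower}
  Kt_k\ge\min\{g_k,\,Kt_{\max}\}.
\end{equation}
Since $L_kt_k\|d^k\|^2\le g_k$ by \eqref{eq:step}, the test \eqref{eq:test}
gives $2(h_k-h_{k+1})\ge t_kg_k$. Multiply by $K$ and use \eqref{eq:lower}.
\end{proof}

The next lemma will let us discard the term $Kt_{\max}$.

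\begin{lemma}\label{lem:first}
We have $\min\{g_0,g_1\}\le Kt_{\max}$.
\end{lemma}

\begin{proof}
Suppose $g_0>Kt_{\max}$. Then $\X=\C$, and $t_0=1$ by \eqref{eq:lower}. Thus
$x^1=v^0$ minimizes $\langle\nabla f(x^0),\cdot\rangle$ over $\C$, so
$\langle\nabla f(x^0),d^1\rangle\ge0$. Therefore
\[
  g_1\le\langle\nabla f(x^0)-\nabla f(x^1),d^1\rangle\le LD^2\le K. \qedhere
\]
\end{proof}

The first rate needs no further assumption on $f$.

\begin{theorem}[Non-convex Convergence Rate]\label{thm:nonconvex}
For all $N\in\N^*$,
\[
  \min_{0\le k\le N}g_k\le\sqrt{\frac{2Kh_0}{N+1}} .
\]
\end{theorem}

\begin{proof}
Let $g$ be the left-hand side. As $N\ge1$, Lemma~\ref{lem:first} gives
$g\le Kt_{\max}$. By \eqref{eq:descent}, $g^2\le2K(h_k-h_{k+1})$ for
$k=0,\dots,N$. Summing gives $(N+1)g^2\le2Kh_0$.
\end{proof}

Under quasar-convexity, the same two lemmas control the functional values.

\begin{theorem}[Quasar-convex Convergence Rate]\label{thm:quasar}
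Let $f$ be $\eta$-quasar-convex. If $\X=\C$, put $R:=1$. If $\X=\R^n$, assume
that there is $R>0$ with $\|x-x^\star\|_{\lmo}\le R$ whenever $f(x)\le f(x^0)$.
Then, for all $N\in\N^*$,
\begin{equation}\label{eq:rate}
  h_N\le\frac{2KR^2}{2KR^2/h_0+N\eta^2},
\end{equation}
where the right-hand side is read as $0$ if $h_0=0$.
\end{theorem}

\begin{proof}
We may assume $h_N>0$. Put $\sigma:=\eta/R$. By \eqref{eq:quasar},
$\eta h_j\le\langle\nabla f(x^j),x^j-x^\star\rangle\le Rg_j$, that is,
$\sigma h_j\le g_j$ for all $j$. Since $\{h_j\}$ is non-increasing,
$\sigma h_{k+1}$ is at most each of $g_k$, $g_0$ and $g_1$, and hence at most
$\min\{g_k,Kt_{\max}\}$ by Lemma~\ref{lem:first}. Now \eqref{eq:descent} gives
\[
  2K(h_k-h_{k+1})\ge\sigma^2h_kh_{k+1}.
\]
Dividing by $2Kh_kh_{k+1}$ and summing over $k=0,\dots,N-1$ yields
$1/h_N-1/h_0\ge N\sigma^2/(2K)$, which is \eqref{eq:rate}.
\end{proof}

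The last rate involves no cap and follows from Lemma~\ref{lem:descent} alone.

\begin{theorem}[Unconstrained Strongly Convex Convergence Rate]\label{thm:strong}
Let $\X=\R^n$ and let $f$ be $\mu$-strongly convex with respect to
$\|\cdot\|_{\lmo}$. Then, for all $N\in\N^*$,
\[
  h_N\le(1-\mu/K)^Nh_0 .
\]
\end{theorem}

\begin{proof}
We may assume $h_0>0$. Taking $x=x^k$ in \eqref{eq:strong} and minimizing over
$y$ gives the Polyak-\L{}ojasiewicz inequality
$h_k\le\max_{r\ge0}(g_kr-\mu r^2/2)=g_k^2/(2\mu)$. As $t_{\max}=+\infty$,
\eqref{eq:descent} gives $0\le h_{k+1}\le(1-\mu/K)h_k$. The case $k=0$ shows
that $1-\mu/K\ge0$, so the inequality can be iterated.
\end{proof}

The proof is now complete. It remains to read off the statements of \cite{KS}.

\subsection{Unconstrained Problems (\texorpdfstring{$\X=\R^n$}{X = Rn})}

With $K=\beta(L+\delta)\zeta^2$ and $g_k=\|\nabla f(x^k)\|_{\lmo*}$,
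Theorems~\ref{thm:nonconvex}, \ref{thm:quasar} and \ref{thm:strong} are
Theorems~1, 2 and~3 of \cite{KS}. In the second, the sublevel set
$\mathcal S=\{x:f(x)\le f(x^0)\}$ is assumed bounded, and one takes
$R=\max\{1,\max_{x\in\mathcal S}\|x-x^\star\|_{\lmo}\}$.

\begin{remark}\label{rem:reading}
The bound \eqref{eq:rate} is exactly the last line of the proof of
\cite[Theorem~2]{KS}. The displayed statement of that theorem lacks the factor
$\zeta^2$. It follows from \eqref{eq:rate} if $\zeta\le1$, and it can fail
otherwise (Example~\ref{ex:zeta}).

Strong convexity is defined in \cite{KS} by convexity of
$f-\mu\|\cdot\|_{\lmo}^2$. If the norm comes from an inner product, this implies
\eqref{eq:strong}. For other norms it does not suffice for the linear rate
(Example~\ref{ex:strong}). The proof in \cite{KS}, like ours, uses the
hypothesis only through $g_k^2\ge2\mu h_k$, so the two proofs cover the same
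functions.
\end{remark}

\subsection{Constrained Problems (\texorpdfstring{$\X=\C$}{X = C})}

Theorems~4 and~5 of \cite{KS} assert, for general and for $\eta$-quasar-convex
$f$ respectively, that for all $N\in\N^*$
\[
  \min_{0\le k\le N}g_k\le\sqrt{\frac{2Ch_0}{N+1}}
  \qquad\text{and}\qquad
  h_N\le\frac{2C}{2C/h_0+N\eta^2},
\]
where
\[
  C=\max\Big\{\beta(L+\delta),\ 1,\ \max_{x\in\C}\|\nabla f(x)\|\Big\}
    \cdot\max\{D,1\}^2 .
\]
Both bounds are non-decreasing in $C$, and $C\ge\beta(L+\delta)D^2=K$. They
therefore follow from Theorems~\ref{thm:nonconvex} and~\ref{thm:quasar}.

\begin{remark}
The ratio $C/K$ can be arbitrarily large, since adding a linear function to $f$
leaves $K$ unchanged. Moreover, the constant $K$ cannot be reached through the
one-step inequality $g_k^2\le2C(h_k-h_{k+1})$ used in \cite{KS}, because that
inequality is false with $K$ in place of $C$. Indeed, for $f(x)=ax$ on
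$\C=[0,1]$ with $x^0=1$, $L=1$ and $a>2K$, we have $g_0=h_0-h_1=a$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

If the initial Frank-Wolfe gap exceeds $K$, the first step lands on the output
of the LMO, where the gap is at most $LD^2$. With this observation, the
classical summations for gradient descent prove the rates of ACGD with or
without constraints. The argument uses the step-size rule only through
\eqref{eq:step}, \eqref{eq:test} and the upper bound on $L_k$. In particular,
Theorems~\ref{thm:nonconvex} and~\ref{thm:quasar} also hold for the Conditional
Gradient method with the short step $L_k=L$, with $K=LD^2$.

\section*{Appendix}

The following examples support Remark~\ref{rem:reading}. They are not used in
the proofs.

\begin{example}[The factor $\zeta^2$ is needed]\label{ex:zeta}
On $\X=\R$, let $f(x)=x^2/2$, $\|\cdot\|=|\cdot|$ and
$\|\cdot\|_{\lmo}=|\cdot|/8$. Take $L=\eta=\gamma=\delta=1$, $\beta=2$ and
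$x^0=8$, so that $R=1$ and $h_0=32$. The trial value $L_0=2$ is accepted, with
$d^0=-8$ and $t_0=1/2$. Hence $x^1=4$ and $h_1=8$. Without the factor $\zeta^2$,
the bound \eqref{eq:rate} would give $h_1\le8/(8/32+1)=6.4$.
\end{example}

\begin{example}[Convexity of $f-\mu\|\cdot\|_{\lmo}^2$ is not enough]
\label{ex:strong}
On $\X=\R^2$, let both norms be $\|\cdot\|_4$ and let $f(x)=\|x\|_4^2-2x_1$.
Then $f-\|\cdot\|_4^2$ is linear, and $f^\star=f(1,0)=-1$. The gradient of $f$
is Lipschitz: it is continuous, and away from the origin the Hessian is
continuous and homogeneous of degree zero, hence bounded. Take
$\gamma=\delta=1$ and $x^0=(1,s)$. As $s\downarrow0$,
\[
  h_0=\sqrt{1+s^4}-1\sim\frac{s^4}{2},\qquad
  \nabla f(x^0)=\left(\frac{2}{\sqrt{1+s^4}}-2,\ \frac{2s^3}{\sqrt{1+s^4}}\right)
  =O(s^3).
\]
Since $f$ is convex, $\|d^0\|=1$ and $L_0\ge1$, we have
$0\le h_0-h_1\le t_0g_0\le g_0^2=O(s^6)$. Thus $h_1/h_0\to1$, and no contraction
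factor below one holds for all starting points.
\end{example}

\end{document}
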